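# Nearly Sharp Bounds for Linear Causal Queries under Weak Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the entropy of an unobserved confounder limits how far a causal effect can be from the observed association. Existing convex programs use this information through a mutual information relaxation, and their intervals can be much wider than the sharp ones. We show that the sharp bounds can be approximated to any fixed accuracy in polynomial time. This holds for every linear combination of interventional probabilities, with arbitrary finite alphabets, observed covariates, and any fixed number of sequential treatments. The algorithm allows an inverse-polynomial tolerance in the entropy, and needs none when all observed probabilities are at least inverse-polynomial. The main step is a compression theorem. With $T$ treatments, any confounder can be replaced by one with $K$ states and no larger entropy, so that the observational distribution is unchanged and every interventional distribution moves by at most $4TK^{-1/T}$. The rate in $K$ is optimal, and a fully polynomial approximation scheme would imply P = NP. For a single treatment, we also give the exact bounds on every linear query at small entropy, and its exact entropy threshold.

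## 1 Introduction

Decisions based on observational data usually involve several interventions. A physician compares doses, and a planner averages over the actions of a policy. With unobserved confounding, such quantities are generally not identifiable. The worst-case bounds of Manski (1990) and Tian and Pearl (2000) remain valid, but they are often too wide to guide a decision.

Side information about the confounder $Z$ can narrow these bounds. Li and Pearl (2022) used its marginal distribution, and Zhang (2024) derived tight bounds in that setting. Jiang, Wei and Kocaoglu (2023), the work closest to ours, assumed only that $H(Z)\le\theta$. Their main theorem bounds one probability $P(y\mid do(x))$ by a convex program, in which the assumption is replaced by its consequence $I(Y_x;X)\le\theta$. Jiang and Kocaoglu (2024) carried the approach to instrumental variables. Maringgele (2025) applied it to probabilities of causation, and to the average treatment effect by subtracting separate intervals. Jung and Kang (2026) and Breunig (2026) obtained information-theoretic bounds under other assumptions, which do not restrict $H(Z)$.

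A second line of work computes sharp bounds by reducing the confounder to finitely many states and solving a polynomial program (Zhang et al., 2022; Duarte et al., 2024). Ilse et al. (2021) reduced the confounder to the state space of the treatment. In these reductions the number of states grows with the observed alphabets, and the entropy may increase.

We work with the constraint $H(Z)\le\theta$ itself. This avoids the loss from the relaxation. It also avoids the loss from bounding the terms of a query separately, which lets each term spend the whole entropy budget. Section 5 gives an example with $n$ treatment values in which any separate bounds, even sharp ones, have width at least $1-1/n$, while the sharp width is below $3/(2n)$.

Our contributions are the following.

- We prove that a number of confounder states independent of the alphabets and of $\theta$ suffices to approximate all interventions at once, and we find the optimal rate (Theorem 3.2).
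- As our main result, we compute valid and nearly sharp bounds on every linear query in polynomial time (Theorem 3.6). We show that a fully polynomial scheme is impossible unless P = NP (Theorem 3.7).
- For a treatment and an outcome of any finite size, we give the sharp bounds at small entropy in closed form, and the exact entropy threshold (Theorems 4.1 and 4.2). The latter answers, for the sharp bounds, the questions in the conclusion of Jiang et al. (2023).

## 2 Background and Notation

**Notation.** Logarithms are natural. We write $\eta(t)=-t\log t$ and $H_b(t)=\eta(t)+\eta(1-t)$. The observed variables $V_1,\dots,V_d$ are listed in causal order. Variable $V_j$ has $n_j$ states, and $N=\prod_j n_j$. The observational distribution is $P$, and $p_{\min}$ is its smallest positive entry. A set $\mathcal T\subseteq\{1,\dots,d\}$ of size $T\ge1$ indexes the treatments.

**Causal model.** Each $V_j$ may depend on all earlier variables and on a finite or countable confounder $Z$. A *model* $M$ consists of weights $w_z=P(Z=z)$ and probability kernels $\kappa_j(v_j\mid v_{<j},z)$. We write $H(M)=\sum_z\eta(w_z)$. As in a structural causal model, the kernels are specified at all histories, including those of probability zero. For $S\subseteq\mathcal T$, let

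$$q_S(v)=\sum_z w_z\prod_{j\notin S}\kappa_j(v_j\mid v_{<j},z).\tag{1}$$

The model is *compatible* if $q_\emptyset=P$. The setting of Jiang et al. (2023) is $V=(X,Y)$ with treatment $X$, which we call the *bivariate graph*.

**Interventions.** An intervention $\iota$ chooses $S\subseteq\mathcal T$ and sets $V_j=a_j(V_{<j})$ for $j\in S$. Constant rules $a_j$ give the usual $do$ operator. The resulting distribution equals $q_S(v)$ if $v$ obeys the rules, and zero otherwise. Let $\Delta(M,M')$ be the largest total variation distance between the distributions that $M$ and $M'$ give under the same intervention.

Consecutive variables that are not treatments can be merged into one. We therefore assume $d\le2T+1$. In Section 3 and its proofs, constants in $O(\cdot)$ depend only on $T$.

**Linear queries.** A linear query is a finite sum $\psi=\sum_i c_i\,\mathbb E_{\iota_i}[g_i(V)]$. Examples are interventional probabilities, treatment contrasts, and values of dynamic policies. The query is *normalized* if $c_i\ge0$, $\sum_i c_i\le1$ and $0\le g_i\le1$. Any nonconstant query becomes normalized after subtracting a constant and dividing by the sum of the ranges of the functions $c_ig_i$. A normalized query takes values in $[0,1]$, satisfies $|\psi(M)-\psi(M')|\le\Delta(M,M')$, and has the form

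$$\psi=\sum_{S\subseteq\mathcal T}\sum_v f_S(v)\,q_S(v),\qquad 0\le f_S\le1.\tag{2}$$

The input to our algorithms consists of the tables $P$ and $f_S$ and the number $\theta\ge0$, all rational.

**Sharp bounds.** Let $\mathrm{UB}(\theta)$ and $\mathrm{LB}(\theta)$ be the supremum and infimum of $\psi$ over compatible models with $H(M)\le\theta$. Let $\mathrm{UB}_K(\theta)$ be the supremum over those with at most $K$ confounder states. A compatible one-state model always exists. We state results for upper bounds. Replacing each $g_i$ by $1-g_i$ gives the lower bounds.

## 3 Bounding Causal Queries with an Entropy Constraint

### 3.1 Bounds with a Compressed Confounder

The *natural value* of a treatment is the value it would have taken just before being set (Richardson and Robins, 2013). To reproduce an interventional distribution, later mechanisms need to know only the past values and which treatments were moved from their natural values. A coarse record of each natural value is enough to detect most such moves.

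**Lemma 3.1.** *For every model $M$ and integer $k\ge1$, there is a model $M'$ with the same observational distribution, whose confounder is uniform on $k^T$ states, such that $\Delta(M,M')\le2T/k$.*

This replacement can increase the entropy. We prevent that by applying it only to the states of small probability.

**Theorem 3.2.** *For every model $M$ and integer $K\ge1$, there is a model $M'$ with at most $K$ confounder states and the same observational distribution such that*

$$H(M')\le H(M),\qquad \Delta(M,M')\le4TK^{-1/T}.$$

*Conversely, for every $T$ and $n$ there is a model $M$, with $T$ treatments of $n$ values each and a binary outcome, such that every $K$-state model $M'$ with the same observational distribution has $\Delta(M,M')\ge K^{-1/T}-1/n$.*

A standard vertex argument, of the kind used for common entropy by Kumar et al. (2014), then gives an exact finite program.

**Corollary 3.3.** *We have $\mathrm{UB}(\theta)=\mathrm{UB}_{N+1}(\theta)$, and the supremum is attained.*

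This program is not convex, and its number of states grows with the alphabets. For an efficient algorithm we use a fixed $K$.

### 3.2 Bounds via Dynamic Programming

For fixed $K$, we round the kernels to a geometric grid and optimize over the tree of observed histories. Rounding followed by dynamic programming is classical for knapsack problems (Ibarra and Kim, 1975). Here the rounding must be multiplicative, because a history that is rare in the data can be likely under an intervention. A final reweighting restores $P$ exactly.

**Lemma 3.4.** *Fix $T$ and $K$. Given a normalized query and a rational $\sigma\in(0,1)$, one can find a compatible model $\widehat M$ with*

$$H(\widehat M)\le\theta+\sigma,\qquad \psi(\widehat M)\ge\mathrm{UB}_K(\theta)-\sigma,$$

*in time polynomial in the input length and $1/\sigma$.*

The next lemma removes the entropy tolerance when $P$ is positive.

**Lemma 3.5.** *Suppose $P(v)>0$ for all $v$, and let $0<\alpha\le c\,p_{\min}$, where $c>0$ is a sufficiently small constant depending on $T$. Let $\psi$ be normalized, and let $M$ be compatible with at most $K$ states. There is a compatible $M'$ with at most $K$ states and $\psi(M')\ge\psi(M)-O(\alpha/p_{\min})$, such that either $M'$ has one state or*

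$$H(M')\le H(M)-\frac{\alpha^{2d+2}}{2K^2N^2}.$$

We can now state the main result.

**Theorem 3.6.** *Fix $T$ and a rational $\varepsilon\in(0,1)$. The following hold for arbitrary finite alphabets, every $\theta\ge0$, and every normalized linear query.*

1. *For any $P$ and rational $\sigma\in(0,1)$, one can compute, in time polynomial in the input length and $1/\sigma$, a number $\widehat{\mathrm{UB}}$ with*
$$\mathrm{UB}(\theta)\le\widehat{\mathrm{UB}}\le\mathrm{UB}(\theta+\sigma)+\varepsilon.$$
2. *If $P(v)>0$ for all $v$, one can compute, in time polynomial in the input length and $1/p_{\min}$, a number $\widehat{\mathrm{UB}}$ with*
$$\mathrm{UB}(\theta)\le\widehat{\mathrm{UB}}\le\mathrm{UB}(\theta)+\varepsilon.$$

*The algorithm also returns a compatible model with query value $\widehat{\mathrm{UB}}-\varepsilon$. Its entropy is at most $\theta+\sigma$ in the first case and at most $\theta$ in the second.*

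The main theorem of Jiang et al. (2023) supplies the left inequality for $P(y\mid do(x))$ in the bivariate graph. Theorem 3.6 adds the right inequality, and extends both to all linear queries and to sequential treatments. Where both theorems apply, the two intervals can be intersected.

The degree of the polynomial grows as $\varepsilon$ decreases. A superpolynomial dependence on $1/\varepsilon$ is unavoidable, even in the bivariate graph.

**Theorem 3.7.** *Consider the bivariate graph with binary $Y$, positive $P$, and the query $\psi=\sum_xP(x)P(Y=1\mid do(x))$. Unless P = NP, neither guarantee of Theorem 3.6 can be achieved in time polynomial in the input length, $1/p_{\min}$, $1/\sigma$ and $1/\varepsilon$.*

## 4 Exact Bounds and the Condition for Tighter Bounds

In the bivariate graph, the problem has explicit solutions at both ends of the entropy range. Let $|X|,|Y|\ge2$ and $p_x=P(x)>0$. Consider any query

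$$\psi=\sum_x\mathbb E[f_x(Y)\mid do(x)],$$

which need not be normalized. Put

$$\mu_x=\mathbb E[f_x(Y)\mid x],\qquad u_x=\max_yf_x(y),\qquad l_x=\min_yf_x(y).$$

When the entropy is small, it is optimal to spend the whole budget on one cell of the observed table. The calculation is in the spirit of the contamination bounds of Horowitz and Manski (1995).

**Theorem 4.1.** *If $\theta=H_b(s)$ with $0<s\le\min_{x,y}P(x,y)$, then*

$$\mathrm{UB}(\theta)=\sum_x\mu_x+s\max_x\Big[(\mu_x-l_x)\frac{1-p_x}{p_x-s}+\sum_{x'\ne x}(u_{x'}-\mu_{x'})\Big].$$

Since the $f_x$ are arbitrary, this determines the closed convex hull of all feasible tables $(P(y\mid do(x)))_{x,y}$ in this range of $\theta$.

For large entropy, the constraint stops being informative. The bound without it is

$$\mathrm{UB}_\infty=\sum_x\big[p_x\mu_x+(1-p_x)u_x\big],$$

which is the Tian–Pearl bound when $\psi$ is a single probability. Jiang et al. (2023) introduced the *entropy threshold* for their program and studied it when $X$ or $Y$ is binary. They asked about larger alphabets, and about thresholds that grow with the alphabets when queries are treated jointly. We determine the threshold of the sharp bound. Let

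$$a_x=P(X=x,\ f_x(Y)=u_x),\qquad b_x=p_x-a_x.$$

**Theorem 4.2.** *We have $\mathrm{UB}(\theta)<\mathrm{UB}_\infty$ if and only if $\theta<\theta^*$, where*

$$\theta^*=\min_A\Big[\eta\Big(\sum_{x\in A}a_x\Big)+\sum_{x\in A}\eta(b_x)+\sum_{x\notin A}\eta(p_x)\Big]$$

*and $A$ ranges over sets of treatment values. If the values with $a_x>0$ are sorted by decreasing $(\eta(p_x)-\eta(b_x))/a_x$, the minimum is attained at a possibly empty prefix of this list.*

The threshold therefore requires one sort and at most $|X|+1$ evaluations.

## 5 Comparison with Existing Bounds

**The loss from the relaxation.** Fix a positive $P(X,Y)$ and let $\theta\to0$. In the program of Jiang et al. (2023), start from $P(Y_x\mid x')=P(Y\mid x)$ for all $x'$. Moving mass $t$ between $y$ and another outcome, for one $x'\ne x$, changes the objective by $tP(x')$ and creates mutual information $O(t^2)$. Their interval thus has width $\Omega(\sqrt\theta)$. By Theorem 4.1, the sharp width of every fixed linear query is $O(\theta/\log(1/\theta))$.

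**The loss from separate bounds.** Let $X$ have $n\ge2$ values, let $Y$ be binary, and let $P(x,y)=1/(2n)$. Take $\theta=H_b(1/(2n))$ and consider the value of the uniform policy,

$$\psi=\frac1n\sum_xP(Y=1\mid do(x)).$$

Theorem 4.1 gives the sharp interval $[1/(2n),\,1-1/(2n)]$ for each probability in the sum. Any method that averages valid separate intervals therefore returns at least this interval. Applied to $\psi$ itself, the theorem gives the endpoints

$$\frac12\pm\frac{3(n-1)}{4n^2}.$$

The expression in Theorem 4.2 is concave in $|A|$ here, so $\theta^*=\min\{\log n,\ \tfrac12\log(4n)\}$. The threshold thus grows with the number of treatment values. The table evaluates these formulas.

| $n$ | $\theta$ | Best separate bounds | Sharp bounds | $\theta^*$ |
|---|---|---|---|---|
| 2 | 0.562 | [0.250, 0.750] | [0.3125, 0.6875] | 0.693 |
| 10 | 0.199 | [0.050, 0.950] | [0.4325, 0.5675] | 1.844 |
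| 100 | 0.031 | [0.005, 0.995] | [0.4926, 0.5074] | 2.996 |

## 6 Conclusion

An entropy constraint on the confounder can be used without relaxing it. For a fixed number of treatments, the sharp bounds on linear queries have a polynomial-time approximation scheme, and they have no fully polynomial one unless P = NP.

The general algorithm is a complexity result. Its exponent is large, and we have not implemented it. The formulas of Section 4 can be applied directly. If the graph is known to lack some edges, our bounds remain valid but need not be nearly sharp. Using such exclusions, and treating cross-world queries, remain open.

## References

- Breunig, C. (2026). Unconfoundedness as an information constraint. arXiv:2611.03550.
- Duarte, G., Finkelstein, N., Knox, D., Mummolo, J., and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *JASA*.
- Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.
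- Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica*.
- Ibarra, O. H. and Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *JACM*.
- Ilse, M., Forré, P., Welling, M., and Mooij, J. M. (2021). Combining interventional and observational data using causal reductions. arXiv:2103.04786.
- Jiang, Z. and Kocaoglu, M. (2024). Conditional common entropy for instrumental variable testing and partial identification. *ICML*.
- Jiang, Z., Wei, L., and Kocaoglu, M. (2023). Approximate causal effect identification under weak confounding. *ICML*. arXiv:2306.13242.
- Jung, Y. and Kang, B. (2026). Information-theoretic causal bounds under unmeasured confounding. *CLeaR*.
- Kovačević, M., Stanojević, I., and Šenk, V. (2015). On the entropy of couplings. *Information and Computation*.
- Kumar, G. R., Li, C. T., and El Gamal, A. (2014). Exact common information. *ISIT*.
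- Li, A. and Pearl, J. (2022). Bounds on causal effects and application to high dimensional data. *AAAI*.
- Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review*.
- Maringgele, T. (2025). Bounding causal effects and counterfactuals. arXiv:2508.13607.
- Richardson, T. S. and Robins, J. M. (2013). Single world intervention graphs (SWIGs). Working paper, University of Washington.
- Tian, J. and Pearl, J. (2000). Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*.
- Zhang, J., Tian, J., and Bareinboim, E. (2022). Partial counterfactual identification from observational and experimental data. *ICML*.
- Zhang, Z. (2024). Tight partial identification of causal effects with marginal distribution of unmeasured confounders. *ICML*.

## A Proof of Lemma 3.1

**An exact simulation.** Run $M$ under an intervention as follows. At step $j$, draw the natural value $R_j\sim\kappa_j(\cdot\mid V_{<j},Z)$. Set $V_j=a_j(V_{<j})$ if $j\in S$, and $V_j=R_j$ otherwise. Record the flag $D_j=\mathbf 1[V_j\ne R_j]$.

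For any history $(v_{<j},e_{<j})$ of values and flags permitted by the intervention, its joint probability with $Z=z$ is

$$w_z\prod_{i<j:\,e_i=0}\kappa_i(v_i\mid v_{<i},z)\prod_{i<j:\,e_i=1}\big(1-\kappa_i(v_i\mid v_{<i},z)\big).\tag{3}$$

This expression does not involve the intervention. For every history, let $G_j(\cdot\mid v_{<j},e_{<j})$ be the average of the kernels $\kappa_j(\cdot\mid v_{<j},z)$ with weights proportional to (3). Choose it arbitrarily if all the weights vanish. Under every intervention, $G_j$ is the conditional law of $R_j$ given $(V_{<j},D_{<j})$.

Partition $[0,1)$ into half-open intervals $I_j(b\mid v_{<j},e_{<j})$ of lengths $G_j(b\mid v_{<j},e_{<j})$. Let $\xi_1,\dots,\xi_d$ be independent and uniform on $[0,1)$. Taking $R_j=b$ when $\xi_j\in I_j(b\mid V_{<j},D_{<j})$ reproduces the law of $V$ in $M$ under every intervention.

**The new model.** Divide $[0,1)$ into $k$ equal half-open cells. Let $B_j$ be the cell containing $\xi_j$, and put $Z'=(B_j)_{j\in\mathcal T}$. Define estimated flags recursively by

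$$\widehat D_j=\mathbf 1\big[\,j\in\mathcal T\text{ and }B_j\cap I_j(V_j\mid V_{<j},\widehat D_{<j})=\emptyset\,\big].$$

The mechanism for $V_j$ in $M'$ returns $b$ when $\xi_j\in I_j(b\mid V_{<j},\widehat D_{<j})$. The flags $\widehat D_{<j}$ are functions of $(V_{<j},Z')$, and the $\xi_j$ are independent given $Z'$. Hence $M'$ is a model, and $Z'$ is uniform on $k^T$ states.

**Comparison.** Run the exact simulation and $M'$ with the same $\xi$ and the same intervention. Suppose their values and flags agree before step $j$. Then they produce the same $V_j$. Write $I=I_j(V_j\mid V_{<j},D_{<j})$.

If $D_j=0$, then $\xi_j\in B_j\cap I$, so $\widehat D_j=0$. A first disagreement therefore requires $j\in S$, $\xi_j\notin I$ and $B_j\cap I\ne\emptyset$. For $j\in S$, the interval $I$ is determined by $\xi_{<j}$. At most two cells meet $I$ without being contained in it, so this event has probability at most $2/k$.

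The two runs thus differ with probability at most $2|S|/k$. For $S=\emptyset$ they never differ. ∎

## B Proofs of Theorem 3.2 and Corollary 3.3

**Upper bound.** Call a state *light* if $w_z<1/K$, and let $W$ be the total weight of the light states. At most $(1-W)K$ states are not light, and we keep them unchanged. If $W=0$, we are done. Otherwise, apply Lemma 3.1 to the model conditioned on $Z$ being light, and give the resulting states total weight $W$. This preserves the observational distribution. It remains to choose $k$.

If $WK<1$, take $k=1$. Fewer than $K$ states were kept, so there are at most $K$ in total. Merging weights does not increase entropy, and $\Delta\le W<1/K$.

If $WK\ge1$, take $k=\lfloor(WK)^{1/T}\rfloor\ge\frac12(WK)^{1/T}$. There are at most $(1-W)K+k^T\le K$ states. The new states contribute entropy

$$W\log\frac{k^T}{W}\le W\log K\le\sum_{z\text{ light}}\eta(w_z).$$

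Finally, $\Delta\le2TW/k\le4TW^{1-1/T}K^{-1/T}\le4TK^{-1/T}$.

**Lower bound.** Let $Z$ be uniform on $\{1,\dots,n\}^T$. Let $V_j=Z_j$ for $j\le T$, and let $Y=\mathbf 1[(V_1,\dots,V_T)\ne Z]$. Observationally, the treatments are independent and uniform, and $Y=0$. Also $P(Y=0\mid do(V_j=a))=1/n$.

Take any model $M'$ with the same observational distribution and a confounder $Z'$ with $K$ states. Let $s_j$ be the support size of $\kappa'_j(\cdot\mid V_{<j},Z')$. By Jensen's inequality and the chain rule,

$$\sum_{j\le T}\log\mathbb E s_j\ge\sum_{j\le T}H(V_j\mid V_{<j},Z')\ge T\log n-\log K.$$

So $\mathbb Es_j\ge nK^{-1/T}$ for some $j$.

Under $do(V_j=a)$, the pair $(V_{<j},Z')$ keeps its observational law. If $\kappa'_j(a\mid V_{<j},Z')>0$, the resulting trajectory almost surely has positive observational probability, which forces $Y=0$. Hence in $M'$,

$$\frac1n\sum_aP(Y=0\mid do(V_j=a))\ge\frac{\mathbb Es_j}{n}\ge K^{-1/T}.$$

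For some $a$, the two models therefore differ by at least $K^{-1/T}-1/n$. ∎

**Corollary 3.3.** By the upper bound, it suffices to consider models with finitely many states. Fix the kernels of such a model. The nonnegative weight vectors that preserve $P$ and $\psi$ form a polytope defined by $N+1$ linear equations. Entropy is concave, so it is minimized at a vertex, which has at most $N+1$ nonzero coordinates. The compatible models on $N+1$ states with $H\le\theta$ form a nonempty compact set, on which $\psi$ is continuous. ∎

## C Proof of Lemma 3.4

Call a nonnegative array $(\tilde w,\tilde\kappa)$ *$\rho$-approximate* if every kernel row has sum in $[1-\rho,1+\rho]$ and $|\tilde q_\emptyset(v)-P(v)|\le\rho P(v)$ for all $v$. Here $\tilde q_S$ and $\tilde\psi$ are defined by (1) and (2). Put $\tilde P(v,z)=\tilde w_z\prod_j\tilde\kappa_j(v_j\mid v_{<j},z)$.

**Lemma C.1.** *For sufficiently small $\rho$, every $\rho$-approximate array yields a compatible model $M'$ with joint law*

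$$P'(v,z)=\tilde P(v,z)\,\frac{P(v)}{\tilde q_\emptyset(v)},\tag{4}$$

*taken to be zero if $P(v)=0$. Each parameter of $M'$ is $1+O(\rho)$ times the corresponding entry of the array, and $\psi(M')=(1+O(\rho))\tilde\psi$.*

*Proof.* The marginal of $P'$ on $V$ is $P$. We have $P'(v,z)=(1+O(\rho))\tilde P(v,z)$ everywhere, since both sides vanish when $P(v)=0$. Summing over $v_d,\dots,v_{j+1}$ in turn gives

$$P'(v_{\le j},z)=(1+O(\rho))\,\tilde w_z\prod_{i\le j}\tilde\kappa_i(v_i\mid v_{<i},z),\qquad 0\le j\le d.$$

Set $w'_z=P'(z)$. Where $P'(v_{<j},z)>0$, let $\kappa'_j$ be the conditional probability under $P'$. The display gives the claim for these parameters. At every other history, normalize the row of $\tilde\kappa_j$, which also changes it by a factor $1+O(\rho)$. Finally, $\psi$ is a polynomial in the parameters with nonnegative coefficients and degree at most $d+1$. ∎

**The grid.** Let $\delta=1/\lceil CK^2/\sigma^2\rceil$, for a sufficiently large constant $C$ depending on $T$. Let $\tau=\delta p_{\min}/(2^TNK)$. Let $\Gamma$ consist of $0$ and the powers $1,(1-\delta),(1-\delta)^2,\dots$, ending with the first that is at most $\tau$. Its size and the bit lengths of its elements are polynomial in the input length and $1/\sigma$. Write $\langle t\rangle$ for $t$ rounded down to a multiple of $\delta/N$.

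For each $\tilde w\in\Gamma^K$, compute a rational $\tilde H(\tilde w)$ within $\sigma/4$ of $\sum_z\eta(\tilde w_z)$. Call a $K$-state array with entries in $\Gamma$ *admissible* if:

1. $\tilde H(\tilde w)\le\theta+\sigma/2$;
2. every row satisfies $1-3\delta\le\sum_b\langle\tilde\kappa_j(b\mid v_{<j},z)\rangle\le1$;
3. every $v$ satisfies $(1-(d+2)\delta)P(v)\le\tilde q_\emptyset(v)\le P(v)$.

We will use $|\eta(a)-\eta(b)|\le\sqrt{|a-b|}$ on $[0,1]$. This follows from Cauchy–Schwarz and $\int_0^1\eta'(t)^2\,dt=1$.

**Every feasible model rounds to an admissible array.** Take a compatible $M$ on $K$ states, allowing zero weights, with $H(M)\le\theta$. Round each parameter down to $\Gamma$. A parameter that is at least $\tau$ retains at least a fraction $1-\delta$ of its value.

Each weight changes by at most $\delta$. The entropy sum thus changes by at most $K\sqrt\delta\le\sigma/4$, which gives condition 1. Each sum in condition 2 lies between $1-\delta-N\tau-\delta\ge1-3\delta$ and $1$.

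In $q_\emptyset(v)$, the products that contain a factor below $\tau$ sum to at most $K\tau\le\delta p_{\min}$. Every other product retains at least a fraction $(1-\delta)^{d+1}$ of its value. This gives condition 3 if $P(v)>0$, and the condition is immediate if $P(v)=0$. The same argument, applied to the at most $2^TNK$ products in (2), gives

$$\tilde\psi\ge\psi(M)-(d+2)\delta.\tag{5}$$

**Finding the best admissible array.** Consider the tree of prefixes $h=v_{\le j}$. An array labels the root with $\tilde w\in\Gamma^K$. It labels the edge from $h$ to its child $hb$ with

$$u_b=(\tilde\kappa_{j+1}(b\mid h,z))_z\in\Gamma^K.$$

Let $\lambda$ list the root label and the edge labels on the path to $h$.

At a leaf $v$, the list $\lambda$ determines every $\tilde q_S(v)$. Set $F(v,\lambda)=\sum_Sf_S(v)\tilde q_S(v)$ if condition 3 holds at $v$, and $F(v,\lambda)=-\infty$ otherwise. At an internal node, set

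$$F(h,\lambda)=\max\Big\{\sum_bF\big(hb,(\lambda,u_b)\big):\ u_b\in\Gamma^K,\ \sum_b\langle u_b\rangle\in[1-3\delta,1]^K\Big\}.$$

Given the labels above them, different subtrees share no constraints. By induction, $F(h,\lambda)$ is the largest contribution to $\tilde\psi$ from the leaves below $h$, subject to conditions 2 and 3 in that subtree.

To evaluate the maximum, process the children in order and store the best value for each partial sum of the $\langle u_b\rangle$ in $[0,1]^K$. There are at most $(N/\delta+1)^K$ such sums. There are at most $(d+1)N|\Gamma|^{K(d+1)}$ pairs $(h,\lambda)$. Maximizing at the root subject to condition 1, and tracing back the choices, finds the best admissible array in polynomial time.

**Restoring the data.** This array is $(d+2)\delta$-approximate. Let $\widehat M$ be the model from Lemma C.1. By condition 1 and (5),

$$H(\widehat M)\le\theta+\tfrac34\sigma+O(K\sqrt\delta),\qquad \psi(\widehat M)\ge\mathrm{UB}_K(\theta)-O(\delta).$$

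Both claims follow when $C$ is large enough. ∎

## D Proof of Lemma 3.5

Discard states of weight zero, and let state $1$ have the largest weight. Then $w_1\ge1/K$.

Suppose first that $1-w_1\le\alpha$. Keep only state $1$, with weight one. This changes $\psi$ and each observational probability by at most $\alpha$. The result is $(\alpha/p_{\min})$-approximate, so Lemma C.1 gives the required one-state model.

Now suppose $1-w_1>\alpha$, and put $\gamma=\alpha^d/(2KN)$. Add $\alpha/n_j$ to every entry $\kappa_j(v_j\mid v_{<j},1)$, and leave all other parameters unchanged. The modified rows sum to $1+\alpha$, and

$$2\gamma\le\tilde q_\emptyset(v)-P(v)\le(1+\alpha)^d-1.$$

The array is therefore $O(\alpha/p_{\min})$-approximate. No parameter decreased, so $\tilde\psi\ge\psi(M)$. The model $M'$ from Lemma C.1 thus satisfies the claim about $\psi$.

The reweighting factor in (4) is at most $1/(1+2\gamma)\le1-\gamma$. Hence $w'_z\le(1-\gamma)w_z$ for all $z\ne1$, and $w'_1-w_1\ge\gamma\alpha$. Now

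$$H(M')-H(M)=\sum_{z\ne1}(w'_z-w_z)\log\frac{w_1}{w_z}-D_{\mathrm{KL}}(w'\,\|\,w)\le-2(\gamma\alpha)^2,$$

because the sum is nonpositive and Pinsker's inequality applies to the divergence. This is the stated decrease. ∎

## E Proof of Theorem 3.6

Let $K=\lceil12T/\varepsilon\rceil^T$. Theorem 3.2 gives $\mathrm{UB}_K(\theta)\ge\mathrm{UB}(\theta)-\varepsilon/3$.

For part 1, let $\widehat M$ be the output of Lemma 3.4 with tolerance $\min\{\sigma,\varepsilon/3\}$.

For part 2, take $\alpha=c'\varepsilon p_{\min}$ and $\sigma=\alpha^{2d+2}/(2K^2N^2)$. Choose the rational constant $c'$ so small that Lemma 3.5 applies with loss at most $\varepsilon/3$, and that $\sigma\le\varepsilon/3$. Then $1/\sigma$ is polynomial in $N$ and $1/p_{\min}$.

Since $P$ is positive, the compatible one-state model is unique, and we take it as a first candidate. If $\theta\ge\sigma$, obtain a second candidate from Lemma 3.4 with budget $\theta-\sigma$ and tolerance $\sigma$. Let $\widehat M$ be the candidate with the larger query value. Then $H(\widehat M)\le\theta$, and Lemma 3.5 gives $\psi(\widehat M)\ge\mathrm{UB}_K(\theta)-\varepsilon/3-\sigma$.

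In both parts, $\psi(\widehat M)\ge\mathrm{UB}(\theta)-\varepsilon$. Setting $\widehat{\mathrm{UB}}=\psi(\widehat M)+\varepsilon$ gives the left inequalities. The right inequalities follow from the compatibility of $\widehat M$ and the bounds on its entropy. ∎

## F Proof of Theorem 3.7

We reduce from 3-Partition. The input consists of $3k$ integers $c_x$ with $B/4<c_x<B/2$ and sum $kB$. The question is whether they split into $k$ sets of sum $B$. This problem is NP-complete even when the integers are written in unary (Garey and Johnson, 1979). Kovačević et al. (2015) used such partition problems to prove hardness of entropy minimization over couplings.

Put $\tau=1/(10kB)$, $\delta=\tau^3$ and $\gamma=\delta/k$. Define

$$p_x=\frac{c_x}{kB},\qquad P(Y=1\mid x)=\gamma.$$

Take $\sigma=\delta/2$, $\varepsilon=\delta/k$, and a rational $\theta\in[\log k,\ \log k+\delta/2]$. The numbers $1/p_{\min}$, $1/\sigma$ and $1/\varepsilon$ are polynomial in $kB$.

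**If a partition exists.** Let $Z$ be the part containing $X$, so that $H(Z)=\log k$. Set $P(Y=1\mid x,z)=\gamma$ if $x$ is in part $z$, and $1$ otherwise. This model is compatible and has $1-\psi=(1-\gamma)/k$. Thus $\widehat{\mathrm{UB}}\ge\mathrm{UB}(\theta)\ge1-1/k$.

**The converse.** Suppose $\widehat{\mathrm{UB}}\ge1-1/k$. Under either guarantee, Corollary 3.3 gives a finite compatible model with

$$H(Z)\le\log k+\delta,\qquad 1-\psi\le(1+\delta)/k.$$

Let $r_{xz}=P(z\mid x)$, let $\ell_{xz}$ be the kernel probability of $Y=0$ given $(x,z)$, and let $g_{xz}=r_{xz}(1-\ell_{xz})$. Then $\sum_zg_{xz}=\gamma$. Omitting subscripts, and using $\ell\ge r\ell=r-g$, we get

$$\ell-r=\ell(1-r)-g\ge r(1-r)-2g.$$

Multiply by $p_xw_z$ and sum. Since $1-\psi=\sum_{x,z}p_xw_z\ell_{xz}$ and $w_z=\sum_xp_xr_{xz}$,

$$\sum_zw_z^2+E\le1-\psi+2\gamma\le\frac{1+3\delta}{k},\qquad\text{where }E=\sum_{x,z}p_xw_zr_{xz}(1-r_{xz}).$$

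The inequality $(\sqrt t-1)^2\le t-1-\log t$ gives

$$\sum_zw_z(\sqrt{kw_z}-1)^2\le k\sum_zw_z^2-1+H(Z)-\log k.$$

Combining the last two displays,

$$\sum_zw_z(\sqrt{kw_z}-1)^2+kE\le4\delta.\tag{6}$$

Call $z$ *good* if $|\sqrt{kw_z}-1|\le\tau$. Good states satisfy $|kw_z-1|\le3\tau$. By (6), the other states have total weight at most $4\tau$. There are at least $k$ good states, since otherwise the total weight would be at most $(1-1/k)(1+3\tau)+4\tau<1$.

The sets $A_z=\{x:r_{xz}>1/2\}$ are disjoint. For good $z$ we have $kw_z\ge1/2$, so (6) gives

$$\Big|\sum_{x\in A_z}p_x-w_z\Big|\le\sum_xp_x\min(r_{xz},1-r_{xz})\le2\sum_xp_xr_{xz}(1-r_{xz})\le16\delta.$$

Thus $\sum_{x\in A_z}p_x$ is within $3\tau+16\delta<1/(kB)$ of $1/k$. Both numbers are multiples of $1/(kB)$, so they are equal. Any $k$ good states therefore give a partition.

Testing whether $\widehat{\mathrm{UB}}\ge1-1/k$ thus decides 3-Partition. ∎

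## G Proof of Theorem 4.1

Let $R_x\ge0$ denote the bracket in the theorem. Take a compatible model with $H(Z)\le H_b(s)$. Let state $1$ have the largest weight, and put $t=1-w_1$. We have $w_1\ge e^{-H(Z)}\ge1/2$ and $H_b(t)\le H(Z)\le H_b(s)$. Since $s\le1/4$, it follows that $t\le s$.

Put $t_x=P(X=x,Z\ne1)$ and $g_x=\mathbb E[f_x(Y)\mathbf 1(X=x,Z\ne1)]$. Then $\sum_xt_x=t$ and $g_x\ge t_xl_x$. Also $0<p_x-t_x\le1-t$, where positivity follows from $p_x\ge2s$. Separating state $1$ from the others gives

$$\mathbb E[f_x(Y)\mid do(x)]\le(1-t)\frac{p_x\mu_x-g_x}{p_x-t_x}+g_x+(t-t_x)u_x.$$

The coefficient of $g_x$ is nonpositive, so we may replace $g_x$ by $t_xl_x$. The right side becomes

$$\mu_x+(t-t_x)(u_x-\mu_x)+t_x(\mu_x-l_x)\Big(\frac{1-t}{p_x-t_x}-1\Big).$$

The last factor is at most $(1-p_x)/(p_x-t)\le(1-p_x)/(p_x-s)$. Summing over $x$,

$$\psi\le\sum_x\mu_x+\sum_xt_xR_x\le\sum_x\mu_x+s\max_xR_x.$$

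For equality, choose $x$ maximizing $R_x$ and $y$ minimizing $f_x$. Give state $2$ weight $s$. In this state, let the treatment be $x$, the outcome under $x$ be $y$, and the outcome under each $x'\ne x$ be a maximizer of $f_{x'}$. Give state $1$ weight $1-s$ and observational law $(P-s\mathbf 1_{(x,y)})/(1-s)$, which is nonnegative by the assumption on $s$. This model is compatible, has entropy $H_b(s)$, and has $\psi=\sum_{x'}\mu_{x'}+sR_x$. ∎

## H Proof of Theorem 4.2

For a compatible model, let $m_{xz}$ be the mean of $f_x(Y)$ under the outcome kernel at $(x,z)$. We have $\psi=\sum_{x,z}w_zm_{xz}$ and $p_x\mu_x=\sum_zP(x,z)m_{xz}$. Therefore

$$\mathrm{UB}_\infty-\psi=\sum_{x,z}\big(w_z-P(x,z)\big)(u_x-m_{xz}),\tag{7}$$

and every term is nonnegative. By Corollary 3.3, it suffices to show that $\theta^*$ is the least entropy at which (7) can vanish.

**Necessity.** Suppose (7) vanishes. Call a state *$x$-pure* if $P(x,z)=w_z>0$. Every state of positive weight that is not $x$-pure has $m_{xz}=u_x$. The event $\{X=x,\ f_x(Y)<u_x\}$ thus occurs only in $x$-pure states, so their total weight $c_x$ lies in $[b_x,p_x]$.

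Merge the $x$-pure states for each $x$, and merge all the remaining states. This gives

$$H(Z)\ge\sum_x\eta(c_x)+\eta\Big(1-\sum_xc_x\Big).$$

The right side is concave on the box $\prod_x[b_x,p_x]$, so it is minimized at a vertex. Its values at the vertices are the expressions defining $\theta^*$.

**Sufficiency.** Given $A$, let $Z$ take a special value if $X\in A$ and $f_X(Y)=u_X$, and let $Z=X$ otherwise. Use the conditional probabilities of this joint law as kernels. Where $P(x,z)=0$, concentrate the outcome kernel on a maximizer of $f_x$. Every term of (7) vanishes, and $H(Z)$ is the expression for $A$.

**Reduction to prefixes.** Values with $a_x=0$ do not affect the expression, so we may omit them from $A$. With $\rho_x=(\eta(p_x)-\eta(b_x))/a_x$, the expression is

$$\sum_x\eta(p_x)+\eta\Big(\sum_{x\in A}a_x\Big)-\sum_{x\in A}a_x\rho_x.$$

Allow fractional membership in $A$. For a fixed total $\sum_{x\in A}a_x$, the last sum is maximized by filling in decreasing order of $\rho_x$. The resulting selection lies on the segment between two consecutive prefixes. The expression is concave on that segment, so one of the two prefixes is at least as good. ∎
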